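# What a Bayes teacher is worth: minimax rates for distillation over symmetric convex logit classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation trains a student on a teacher's class-probabilities in place of one-hot labels. Menon et al. (2020) showed that the ideal teacher, which reports the Bayes class-probabilities, lowers the variance of the student's objective. We ask how accurate a student can become with such a teacher. We assume that the Bayes logits lie in a known class that is convex, symmetric and bounded by $B\ge1$, and we take the worst case over input distributions.

For every such class, we determine the minimax excess cross-entropy with $N$ inputs and $L$ labels, up to a factor $O(B^2\log^8(NL))$. The rate is given by a simple shattering quantity, and it is attained by bagging arbitrary minimisers of the distilled risk. A single minimiser can have constant excess risk on a class whose minimax rate is $\tilde O(1/N)$. We extend the characterisation to teachers with uniformly bounded logit error. For bounded losses and a known input distribution, we also extend it to penalised selection from any finite student class.

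## 1 Introduction

In distillation, a student model learns from the label distributions predicted by a teacher (Buciluǎ et al., 2006; Hinton et al., 2015). The technique was devised for compression, but it is also useful when the two models come from the same class (Furlanello et al., 2018).

Menon et al. (2020) proposed a statistical explanation. A good teacher approximates the Bayes class-probabilities $p^*(x)$, and averaging the loss under $p^*(x)$ removes the noise of a sampled label. This gives an upper bound for one student, namely the minimiser of the distilled risk. It leaves open what the teacher's probabilities are worth. How well can the best student do with them, which property of the model class decides this, and does minimising the distilled risk suffice?

These questions are hardest when there are many labels. The probability of an unlikely label at one input may reveal the probability of a likely label at another. Such "dark knowledge" is invisible to complexity measures that treat labels separately.

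In this paper, we answer the three questions when the Bayes logits lie in a known class that is convex, symmetric and bounded by $B$. Examples include bounded kernel balls, bounded Lipschitz balls, and networks of unrestricted width with bounded features and a norm constraint on the output layer. All rates are worst-case over input distributions. Our central object is a *box*: a set of inputs on which the class can choose independently between two probability vectors. Our contributions are:

(i) We show that the minimax excess cross-entropy is $1/N$ times the largest total squared Hellinger width of a box on at most $N$ inputs, up to a factor $O(B^2\log^8(NL))$. Bagging arbitrary minimisers of the distilled risk attains this rate. For teachers with logit error at most $\delta\le1$, the same holds for an enlarged class, up to terms of order $\delta^2$ (§3).

(ii) For a bounded loss and a known input distribution, we characterise penalised selection from any finite student class. The rate is the student's Rademacher complexity on the teacher's boxes, up to factors of $B$ and logarithms and an additive $N^{-2}$. For binary zero-one loss, no penalty is needed (§4).

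(iii) We show that bagging cannot simply be omitted, and that the characterisation in (i) fails for general classes (§5).

The upper bounds in (i) and (ii) rest on one geometric fact, Proposition 4. The held-out errors of a bagged interpolant are no larger than the widths of a box, up to logarithms, in every sign-invariant seminorm.

## 2 Background and notation

We fix the setting and then review earlier work.

### 2.1 Multiclass classification

Inputs are drawn from a distribution $\mu$ on a countable set $\mathcal X$. Labels lie in $[L]$ and have conditional distribution $p^*(x)$. A predictor $f:\mathcal X\to\mathbb R^L$ has risk

$$R(f)=\mathbb E_{x\sim\mu}\big[p^*(x)^\top\ell(f(x))\big],\tag{1}$$

where $\ell(f(x))$ lists its losses on the $L$ labels. Let $\phi$ be the softmax. For the softmax cross-entropy, the excess over the Bayes risk is

$$\mathcal E(f)=\mathbb E_{x\sim\mu}\,\mathrm{KL}\big(p^*(x)\,\|\,\phi(f(x))\big).$$

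We write $H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, so that $\frac12\|p-q\|_1\le H(p,q)$ and $H^2\le\mathrm{KL}$. We write $\mathrm{Var}_p[u]$ for the variance of $u_y$ when $y\sim p$. For $g,u\in\mathbb R^L$, Taylor's formula and the definition of $\phi$ give

$$\mathrm{KL}\big(\phi(g)\,\|\,\phi(g+u)\big)=\int_0^1(1-s)\,\mathrm{Var}_{\phi(g+su)}[u]\,ds,\tag{2}$$

$$e^{-2\|u\|_\infty}\phi_y(g)\le\phi_y(g+u)\le e^{2\|u\|_\infty}\phi_y(g).\tag{3}$$

Throughout, $N,L\ge2$. The letters $c,C$ denote positive absolute constants.

### 2.2 Knowledge distillation

A *Bayes teacher* reveals $p^*(x)$ at $N$ inputs drawn independently from $\mu$. The student of Menon et al. (2020) minimises the *Bayes-distilled risk*, which on a sample $S$ is

$$\hat R_*(f;S)=\frac1{|S|}\sum_{x\in S}p^*(x)^\top\ell(f(x)).\tag{4}$$

Unless stated otherwise, we make the following assumption.

**Assumption A.** We have $p^*=\phi(g^*)$ for some $g^*$ in a known class $\mathcal G$ of functions $\mathcal X\to\mathbb R^L$. The class is convex and satisfies $\mathcal G=-\mathcal G$. Its members satisfy $\sum_yg_y(x)=0$ and $\|g(x)\|_\infty\le B$ for all $x$, where $B\ge1$.

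The centring condition ensures that probabilities determine logits. The minimax excess cross-entropy is

$$\mathcal E_N(\mathcal G)=\inf_{\hat f}\ \sup_{\mu,\ g^*\in\mathcal G}\ \mathbb E\,\mathcal E(\hat f).$$

The infimum is over all procedures that use the $N$ teacher-labelled inputs. They may be randomised, and their output need not lie in $\mathcal G$.

### 2.3 Existing analyses of distillation

Lopez-Paz et al. (2016) suggested that a teacher can improve the student's rate of convergence. Phuong and Lampert (2019) proved fast rates for linear binary models. Dao et al. (2021) refined the analysis of Menon et al. (2020) with semiparametric methods. Zhao and Zhu (2024) found minimax rates for unrestricted conditional distributions on finite domains. Xie et al. (2026) and Morad et al. (2026) analysed the effect of soft labels on stochastic gradient descent. These works treat particular classes or particular students. For one-hot labels, a general theory through empirical Hellinger entropy is available (Bilodeau et al., 2023).

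Learning from a Bayes teacher is a form of noiseless vector-valued regression. For scalar convex classes, rates like those in §3 can be obtained from optimistic bounds (Srebro et al., 2010) and shattering arguments (Mendelson and Schechtman, 2004). Multi-output bounds are also known (Reeve and Kabán, 2020). However, a bound that holds for every empirical minimiser cannot be tight for all classes considered here, by Proposition 8.

For general real-valued classes, Attias et al. (2023) characterised learnability through orientations of one-inclusion graphs. Our boxes are a weighted version of the simpler notion of Natarajan (1989). That notion does not characterise learnability in general, either for regression (Attias et al., 2023) or for classification with infinitely many labels, where the DS dimension is needed (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022; Pabbaraju, 2026).

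Bagging is due to Breiman (1996), and Larsen (2023) proved it optimal for realisable binary classification. Our analysis is different. It adapts the idea behind Pisier's (1980) logarithmic bound on the Rademacher projection: a crude Euclidean estimate removes high-degree terms, and a polynomial inequality controls the rest. Eskenazis and Ivanisvili (2020) develop related inequalities.

## 3 Distillation through a shattering lens

The argument has two parts:

(i) on a box, the teacher's answers at some inputs say nothing about its answers at the others;

(ii) after bagging, a student's errors are no larger than boxes allow.

### 3.1 Boxes limit every student

A *box* of size $k$ for $\mathcal G$ consists of an anchor input $x_0$ with a probability vector $a_0$, and inputs $x_1,\dots,x_k$ with pairs of probability vectors $(a_i^+,a_i^-)$. We require that for every $\epsilon\in\{\pm1\}^k$, some $g^\epsilon\in\mathcal G$ satisfies

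$$\phi(g^\epsilon(x_0))=a_0,\qquad \phi(g^\epsilon(x_i))=a_i^{\epsilon_i}\quad(i\in[k]).$$

Pairs with $a_i^+=a_i^-$ may be discarded, after which the inputs are necessarily distinct. Define

$$\mathfrak D_N(\mathcal G)=\sup_{\text{boxes of size }k\le N}\ \frac1N\sum_{i=1}^kH^2(a_i^+,a_i^-).\tag{5}$$

**Lemma 1.** *We have $\mathcal E_N(\mathcal G)\ge\mathfrak D_N(\mathcal G)/16$.*

*Proof.* Fix a box. Put mass $1/(2N)$ on each of $x_1,\dots,x_k$, and the rest on the anchor. Let $g^*=g^\epsilon$ for uniform $\epsilon$. Each $x_i$ is absent from the sample with probability at least $1/2$. On this event, the sample is independent of $\epsilon_i$. Any prediction $q$ satisfies

$$\tfrac12H^2(a_i^+,q)+\tfrac12H^2(a_i^-,q)\ge\tfrac14H^2(a_i^+,a_i^-).$$

Sum over $i$ and use $\mathrm{KL}\ge H^2$. ∎

### 3.2 Boxes control the errors of bagging

We need two analytic lemmas. The first bounds a derivative at the end of an interval.

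**Lemma 2.** *Let $\|\cdot\|$ be a seminorm on a finite-dimensional real vector space. Suppose that $F(t)=\sum_{j\ge0}c_jt^j$ and $\|F(t)\|\le M$ on $[0,\rho/2]$, and that $\|c_j\|\le A\rho^{-j}$ for all $j$. Then, for every integer $d\ge1$,*

$$\|c_1\|\le\frac{4d^2}{\rho}\big(M+2^{-d}A\big).$$

*Proof.* On $[0,\rho/2]$, the degree-$d$ truncation of $F$ has seminorm at most $M+2^{-d}A$. Markov's inequality states that a real polynomial $P$ of degree at most $d$ satisfies $\max|P'|\le(2d^2/l)\max|P|$ on an interval of length $l$. Apply it to the truncation composed with each linear functional dominated by $\|\cdot\|$, and take the supremum. ∎

We identify a function on $\{0,1\}^n$ with its multilinear extension. Its value at $z\in[0,1]^n$ is its expectation when the coordinates are independent Bernoulli variables with means $z_i$.

**Lemma 3.** *Let $h$ map $\{0,1\}^n$ into a real seminormed space of dimension at most $D$, with $\|h\|\le A$ at every vertex. Let $(z_i,\beta_i)$ be i.i.d. pairs of finitely-valued real variables with*

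$$\mathbb Ez_i=\tfrac14,\qquad\mathbb E\beta_i=0,\qquad\mathrm{sd}(z_i)+\rho\,\mathrm{sd}(\beta_i)\le\tfrac{\sqrt3}4.$$

*Write $h(z+t\beta)=\sum_jc_jt^j$. Then $(\mathbb E\|c_j\|^2)^{1/2}\le\sqrt D\,A\rho^{-j}$.*

*Proof.* By John's theorem, there is a Euclidean seminorm with $\|\cdot\|\le|\cdot|\le\sqrt D\,\|\cdot\|$. Extend it to the complexification. Expand $h$ in the orthonormal basis for the Bernoulli$(1/4)$ product measure:

$$h(z)=\sum_{T\subseteq[n]}\hat h(T)\prod_{i\in T}\frac{z_i-1/4}{\sqrt3/4},\qquad\sum_T|\hat h(T)|^2\le DA^2.$$

For complex $t$ with $|t|=\rho$, the variables $z_i+t\beta_i-1/4$ are independent and centred. Their second absolute moments are at most $3/16$. Distinct products in the expansion therefore remain orthogonal, and $\mathbb E|h(z+t\beta)|^2\le DA^2$. Averaging over the circle $|t|=\rho$ gives $\sum_j\rho^{2j}\,\mathbb E|c_j|^2\le DA^2$. ∎

We now work in $(\mathbb R^L)^n$, writing $v_i\in\mathbb R^L$ for the $i$th block of $v$. A seminorm is *sign-invariant* if negating any block leaves it unchanged. By convexity, such a seminorm satisfies

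$$\|(\theta_iv_i)_i\|\le\max_i|\theta_i|\cdot\|v\|\qquad(\theta\in\mathbb R^n).\tag{6}$$

A set $K\subseteq(\mathbb R^L)^n$ *shatters* $v$ if, for every $\epsilon\in\{\pm1\}^n$, some $r\in K$ has $r_i=\epsilon_iv_i$ for all $i$ with $v_i\ne0$.

**Proposition 4.** *Let $K\subseteq(\mathbb R^L)^n$ be convex and symmetric. Let $\|\cdot\|$ be a sign-invariant seminorm such that $\|v\|\le M$ whenever $K$ shatters $v$. For each $W\subseteq[n]$, let $r^W\in K$ satisfy $r^W_i=0$ for all $i\in W$. For $V\subseteq[n]$, define*

$$u^V_i=\mathbf 1[i\in V]\cdot2^{-(n-|V|)}\sum_{W\subseteq[n]\setminus V}r_i^W.$$

*If $V$ is a uniformly random subset of $[n]$, then*

$$\mathbb E\|u^V\|^2\le C\log^8(2nL)\,M^2.$$

The vectors $r^W$ will be the errors of students trained on subsamples $W$. Their directions can change arbitrarily with $W$, while shattering requires fixed directions. We obtain fixed directions by differentiating with respect to the probability of dropping a point.

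*Proof.* Let $r(z)$ be the multilinear extension of $\mathbf 1_W\mapsto r^W$. Its block $r_i(z)$ is affine in $z_i$ and vanishes at $z_i=1$. Hence

$$r_i(z)=(1-z_i)\,h_i(z),\tag{7}$$

where $h_i$ is multilinear and does not depend on $z_i$. At a vertex, $h_i(\mathbf 1_W)=r_i^{W\setminus\{i\}}$. The vector with this single block is shattered by $K$, as witnessed by $\pm r^{W\setminus\{i\}}$. Thus $h=(h_i)_i$ satisfies $\|h\|\le nM$ at every vertex.

Let $K_0\subseteq K$ be the convex hull of the vectors $\pm r^W$. Let $\|\cdot\|_0$ be the norm on their span whose unit ball is $K_0$. Put $d=\lceil2\log_2(2nL)\rceil$.

*Step 1: realising signs exactly.* Let $\alpha_1,\dots,\alpha_n$ be independent, taking the values $1,\frac12,0$ with probabilities $\frac18,\frac14,\frac58$. Let $I=\{i:\alpha_i=1\}$. Draw $\xi\in\{0,1\}^n$ uniformly and independently, and set

$$\beta_i=-\xi_i\quad(i\in I),\qquad\beta_i=\tfrac1{14}\quad(i\notin I).$$

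Then $\mathbb E\alpha_i=\frac14$, $\mathrm{Var}(\alpha_i)=\frac18$, $\mathbb E\beta_i=0$ and $\mathbb E\beta_i^2=\frac{15}{224}$. So Lemma 3 applies to $r(\alpha+t\beta)$ in the norm $\|\cdot\|_0$, with $\rho=\frac14$, $A=1$ and $D=nL$.

For $t\in[0,1]$, we have $\alpha+t\beta\in[0,1]^n$, and hence $r(\alpha+t\beta)\in K_0$. Let $c_1(\alpha,\xi)$ be the derivative of this vector at $t=0$. Lemma 2, in the norm $(\mathbb E\|\cdot\|_0^2)^{1/2}$, gives

$$\big(\mathbb E\|c_1(\alpha,\xi)\|_0^2\big)^{1/2}\le16d^2\big(1+2^{-d}\sqrt{nL}\big)\le32d^2.\tag{8}$$

For $i\in I$, equation (7) reads $r_i(\alpha+t\beta)=t\,\xi_i\,h_i(\alpha+t\beta)$. The $i$th block of $c_1(\alpha,\xi)$ is therefore $\xi_ih_i(\alpha)$. With $\epsilon=2\xi-\mathbf 1$, the vector

$$q^\epsilon=c_1(\alpha,\xi)-c_1(\alpha,\mathbf 1-\xi)$$

has $i$th block exactly $\epsilon_ih_i(\alpha)$, for every $i\in I$.

*Step 2: from most signs to all signs.* Fix $\alpha$, and define

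$$w(\alpha)=\big(\mathbf 1[i\in I]\,h_i(\alpha)\big)_i,\qquad\lambda^2=\mathbb E_\xi\|c_1(\alpha,\xi)\|_0^2.$$

If $\lambda=0$, then $w(\alpha)=0$, so suppose $\lambda>0$. The vector $q^\epsilon$ depends only on the signs in $I$, and $\mathbb E_\epsilon\|q^\epsilon\|_0^2\le4\lambda^2$. Hence the set

$$G=\{\epsilon\in\{\pm1\}^I:\|q^\epsilon\|_0\le4\lambda\}$$

has at least $\frac34\,2^{|I|}$ elements.

Pajor's (1985) lemma states that at least $|G|$ subsets $T\subseteq I$ have the property that $G$ projects onto all of $\{\pm1\}^T$. For each such $T$, the vectors $q^\epsilon/(4\lambda)$ with $\epsilon\in G$ show that $K$ shatters the restriction of $w(\alpha)/(4\lambda)$ to $T$. So the restriction of $w(\alpha)$ to $T$ has seminorm at most $4\lambda M$.

Only $2^{|I|-1}$ subsets omit a given $i\in I$. Thus $i$ belongs to at least a quarter of these sets $T$. Averaging over them and using (6) gives $\|w(\alpha)\|\le16\lambda M$. By (8),

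$$\big(\mathbb E\|w(\alpha)\|^2\big)^{1/2}\le512\,d^2M.\tag{9}$$

*Step 3: passing to held-out points.* Define

$$(z_i,\beta_i')=(0,1)\quad(i\in V),\qquad(z_i,\beta_i')=(\tfrac12,-1)\quad(i\notin V).$$

For $s\in[0,\frac14]$, put $z(s)=z+s\beta'$. Its coordinates are independent, lie in $[s,\frac12]$, and have mean $\frac14$.

Given $V$, draw the $\alpha_i$ independently. Let $\alpha_i=1$ with probability $z_i(s)/2$, let $\alpha_i=\frac12$ with probability $z_i(s)$, and let $\alpha_i=0$ otherwise. For every $s$, the marginal law of $\alpha$ is the one used in Step 1. Also, $\mathbb E[\alpha_i\mid V]=z_i(s)$. Since $h_i$ is multilinear and ignores coordinate $i$,

$$\mathbb E[w_i(\alpha)\mid V]=\tfrac12z_i(s)\,h_i(z(s)).$$

Jensen's inequality, (6) and (9) now give

$$\big(\mathbb E\|s\,h(z(s))\|^2\big)^{1/2}\le1024\,d^2M\qquad(0\le s\le\tfrac14).$$

We have $\mathrm{sd}(z_i)=\frac14$ and $\mathrm{sd}(\beta_i')=1$. So Lemma 3 applies to $h(z+s\beta')$ with $\rho=\frac16$, $A=nM$ and $D=nL$. Because $\rho\le1$, its coefficient bound also holds for $F(s)=s\,h(z(s))$. As $F'(0)=h(z)$, Lemma 2 yields

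$$\big(\mathbb E\|h(z)\|^2\big)^{1/2}\le24d^2\big(1024\,d^2M+2^{-d}n\sqrt{nL}\,M\big)\le Cd^4M.$$

Finally, $u_i^V=\mathbf 1[i\in V]\,r_i(z)=\mathbf 1[i\in V]\,h_i(z)$ by (7). Hence $\|u^V\|\le\|h(z)\|$. ∎

### 3.3 The minimax rate with a Bayes teacher

Index the sample as $x_0,\dots,x_n$, where $n=N-1$. For $W\subseteq[n]$, let $g^W$ minimise the Bayes-distilled cross-entropy (4) over $\mathcal G$, on the examples indexed by $\{0\}\cup W$. Ties may be broken by any rule that sees only those examples. Since $g^*\in\mathcal G$, the minimisers are exactly the members of $\mathcal G$ that agree with $g^*$ there.

Draw a held-out set $V\subseteq[n]$ uniformly among the sets with $|V|\ge n/2$. The *bagged student* averages logits:

$$\hat g=2^{-(n-|V|)}\sum_{W\subseteq[n]\setminus V}g^W.\tag{10}$$

By convexity, $\hat g\in\mathcal G$.

To apply Proposition 4, fix the inputs and take

$$K=\{(g(x_i))_{i\in[n]}:g\in\mathcal G,\ g(x_0)=0\},\qquad r^W_i=\tfrac12(g^*-g^W)(x_i).$$

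Let $\Delta_i=\mathbf 1[i\in V]\,(g^*-\hat g)(x_i)$, so that $\Delta=2u^V$. A uniform subset has size at least $n/2$ with probability at least $1/2$. Therefore, for any seminorm and any $M$ as in Proposition 4,

$$\mathbb E_V\|\Delta\|^2\le C\log^8(NL)\,M^2.\tag{11}$$

Shattered vectors also produce boxes. Suppose that $K$ shatters $v$, so in particular $\|v_i\|_\infty\le B$. For $g\in\mathcal G$ and $t\in[0,1]$, set

$$a_i^\pm(t)=\phi\big((1-t)g(x_i)\pm tv_i\big).\tag{12}$$

The pairs with $v_i\ne0$ form a box with anchor $x_0$. Indeed, mixing $g$ with the functions that witness the shattering gives members of $\mathcal G$ with these values. All of them equal $(1-t)g(x_0)$ at the anchor.

**Theorem 5.** *Under Assumption A, the bagged student satisfies*

$$\frac{\mathfrak D_N(\mathcal G)}{16}\ \le\ \mathcal E_N(\mathcal G)\ \le\ \sup_{\mu,\,g^*}\mathbb E\,\mathcal E(\hat g)\ \le\ CB^2\log^8(NL)\,\mathfrak D_N(\mathcal G).$$

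*Proof.* By Lemma 1, only the last inequality needs proof. Use the sign-invariant seminorm defined by

$$\|u\|^2=\sup_{g\in\mathcal G}\sum_{i=1}^n\mathrm{Var}_{\phi(g(x_i))}[u_i].$$

Suppose that $K$ shatters $v$, and fix $g\in\mathcal G$. Take $t=1/(4B)$ in (12), and write $p=\phi(g(x_i))$. The logits in (12) are within $1/2$ of $g(x_i)$, so (3) gives $a^\pm_{i,y}\ge p_y/e$. Also, $\log(a^+_{i,y}/a^-_{i,y})=2tv_{i,y}-\kappa_i$, where $\kappa_i$ does not depend on $y$. Using $|\sqrt a-\sqrt b|\ge\frac12\sqrt{\min(a,b)}\,|\log(a/b)|$, we obtain

$$H^2(a_i^+,a_i^-)\ge\frac1{4e}\sum_yp_y(2tv_{i,y}-\kappa_i)^2\ge\frac{\mathrm{Var}_p[v_i]}{16eB^2}.$$

Sum over the box and take the supremum over $g$. This shows that (11) holds with $M^2=16eB^2N\,\mathfrak D_N(\mathcal G)$.

The segment from $g^*$ to $\hat g$ lies in $\mathcal G$. Hence (2) gives

$$\sum_{i\in V}\mathrm{KL}\big(p^*(x_i)\,\|\,\phi(\hat g(x_i))\big)\le\tfrac12\|\Delta\|^2.$$

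Given $V$, the held-out inputs are independent of $\hat g$. The left side thus has expectation $\mathbb E[\,|V|\,\mathcal E(\hat g)]\ge\frac N4\,\mathbb E\,\mathcal E(\hat g)$. Now apply (11). ∎

### 3.4 When the teacher is imperfect

Suppose the teacher is a fixed function with centred logits $g^{\mathrm t}$, and that

$$\sup_x\|g^{\mathrm t}(x)-g^*(x)\|_\infty\le\delta\le1$$

for a known $\delta$. Let $\mathcal G_\delta$ be the class of all such teachers, as $g^*$ ranges over $\mathcal G$. Let $\mathcal E_{N,\delta}$ be the minimax excess cross-entropy from $N$ inputs labelled by the teacher. The worst case is now over $\mu$, $g^*$ and $g^{\mathrm t}$.

**Corollary 6.** *Under Assumption A,*

$$c\,\mathfrak D_N(\mathcal G_\delta)\ \le\ \mathcal E_{N,\delta}+\delta^2\ \le\ CB^2\log^8(NL)\,\mathfrak D_N(\mathcal G_\delta)+C\delta^2.$$

*Proof.* Let $g,g',f\in\mathbb R^L$ with $\|g-g'\|_\infty\le\delta$. The points $g+s(f-g)$ and $g'+s(f-g')$ are within $\delta$ of each other. By (3), variances under their softmax distributions differ by a factor of at most $e^2$. Moreover, $\mathrm{Var}[f-g]\le2\,\mathrm{Var}[f-g']+2\delta^2$. Thus (2) gives

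$$\mathrm{KL}(\phi(g)\|\phi(f))\le15\,\mathrm{KL}(\phi(g')\|\phi(f))+8\delta^2.$$

So a student's divergences from the teacher and from $p^*$ bound each other, up to a factor $15$ and an additive $8\delta^2$. The class $\mathcal G_\delta$ satisfies Assumption A with bound $B+1$. Apply Theorem 5 to it. ∎

### 3.5 Discussion and implications

▷ *What dark knowledge does.* A box must change the probabilities at one input while leaving the entire vector unchanged at the others. If small probabilities at one input determine the prediction at another, they prevent such a change. Theorem 5 shows that boxes account for all effects of this kind, up to the stated factor.

▷ *The cost of many labels.* The gap between the bounds is polylogarithmic in $L$. If all probabilities in the class are at least $1/\mathrm{poly}(NL)$, then $B=O(\log(NL))$ and the whole gap is polylogarithmic. We have not tried to optimise the exponents.

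▷ *Computing the student.* The procedure needs only a routine for minimising the distilled risk, and never searches for boxes. The average (10) can be sampled. By Hoeffding's inequality, $m$ random subsets reproduce $\hat g(x)$ with expected $\ell_\infty$ error $O(B\sqrt{\log L/m})$ at each $x$.

## 4 Distillation into an arbitrary student class

For compression, the student must come from a prescribed class, which may be unable to represent $p^*$. Proposition 4 applies here too, with a different seminorm.

### 4.1 A bagged assistant with a held-out correction

Let $\mathcal F$ be any finite student class, with $\ell(f(x))\in[0,1]^L$. This includes the zero-one and top-$k$ retrieval losses. We assume that $\mu$ is known, which models abundant unlabelled data and costly teacher evaluations.

We use $\hat g$ as an assistant that labels all inputs, and correct its errors on the held-out set:

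$$\check R(f)=\mathbb E_{x\sim\mu}\big[\phi(\hat g(x))^\top\ell(f(x))\big]+\frac1{|V|}\sum_{i\in V}\big(p^*(x_i)-\phi(\hat g(x_i))\big)^\top\ell(f(x_i)).$$

Assistants were proposed by Mirzadeh et al. (2020). The correction is a standard control variate (Robins et al., 1994; Angelopoulos et al., 2023).

We allow a known penalty $\omega:\mathcal F\to\mathbb R$, such as a charge for model size. Define

$$\mathcal M_N=\sup_{\mu,\,\omega}\ \inf_{\hat f}\ \sup_{g^*\in\mathcal G}\ \mathbb E\Big[(R+\omega)(\hat f)-\min_{f\in\mathcal F}(R+\omega)(f)\Big],$$

where $\hat f$ takes values in $\mathcal F$. The matching complexity is

$$\mathfrak R_N=\sup_{\text{boxes of size }k\le N}\ \frac1N\,\mathbb E_\epsilon\max_{f\in\mathcal F}\sum_{i=1}^k\epsilon_i\,(a_i^+-a_i^-)^\top\ell(f(x_i)),$$

with $\epsilon$ uniform on $\{\pm1\}^k$.

**Theorem 7.** *Under Assumption A, for every finite student class with losses in $[0,1]$,*

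$$\frac{\mathfrak R_N}{8\lceil\log_2(2N)\rceil}\ \le\ \mathcal M_N\ \le\ CB\log^6(NL)\,\big(\mathfrak R_N+N^{-2}\big).$$

*Any minimiser of $\check R+\omega$ attains the upper bound. For $L=2$ and the zero-one loss, the lower bound also holds when $\omega$ is restricted to be zero.*

*Proof.* *Upper bound.* Fix the inputs, and let $J$ be the Jacobian of $\phi$. Define two sign-invariant seminorms:

$$\|u\|_{\mathcal F}=\mathbb E_\epsilon\max_f\sum_{i=1}^n\epsilon_i\,u_i^\top\ell(f(x_i)),\qquad\|u\|=\sup_{g\in\mathcal G}\big\|(J(g(x_i))u_i)_i\big\|_{\mathcal F}.$$

Note that $\|u\|_{\mathcal F}\le\sum_i\|u_i\|_1$.

Suppose that $K$ shatters $v$, and fix $g\in\mathcal G$. Using (12), put $F(t)=(a_i^+(t)-a_i^-(t))_i$. Then

$$\|F(t)\|_{\mathcal F}\le N\mathfrak R_N\quad(0\le t\le1),\qquad F'(0)=2\,(J(g(x_i))v_i)_i.$$

For complex $|t|\le\rho=1/(8B)$, the logits in (12) have the form $g(x_i)+\zeta$ with $\|\zeta\|_\infty\le1/4$. Writing $p=\phi(g(x_i))$,

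$$|\phi_y(g(x_i)+\zeta)|=\frac{p_y|e^{\zeta_y}|}{\big|\sum_{y'}p_{y'}e^{\zeta_{y'}}\big|}\le\frac{e^{1/4}}{2-e^{1/4}}\,p_y\le2p_y.$$

Thus $F$ is analytic on this disc. By Cauchy's estimate in each coordinate, its Taylor coefficients satisfy $\|c_j\|_{\mathcal F}\le4N\rho^{-j}$. Apply Lemma 2 with $d=\lceil\log_2(4N^2)\rceil$, and take the supremum over $g$. This shows that (11) holds with

$$M=16Bd^2\,(N\mathfrak R_N+1/N).$$

A minimiser of $\check R+\omega$ has excess penalised risk at most $\max_f(\check R-R)+\max_f(R-\check R)$. Condition on $V$ and on the inputs outside $V$. Then $\check R-R$ is a centred empirical process over the held-out inputs. By symmetrisation, the expected excess is at most

$$\mathbb E\,\frac4{|V|}\Big\|\big(\mathbf 1[i\in V]\,(p^*(x_i)-\phi(\hat g(x_i)))\big)_i\Big\|_{\mathcal F}\le\frac{16}N\,\mathbb E\|\Delta\|.$$

The inequality follows by integrating $J$ along the segment from $\hat g$ to $g^*$. Now apply (11).

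*Lower bound.* Fix a box with distinct inputs, and put $\gamma_i(f)=-(a_i^+-a_i^-)^\top\ell(f(x_i))$. For $T\subseteq[k]$, let

$$\Gamma(T)=\mathbb E_\epsilon\max_f\sum_{i\in T}\epsilon_i\gamma_i(f).$$

By Jensen's inequality, $0=\Gamma(\emptyset)\le\Gamma(T)\le\Gamma([k])$.

Put mass $1/(2N)$ on each $x_i$ with $i\in T$, and the rest on the anchor. When $g^*=g^\epsilon$,

$$R(f)=R_T^0(f)-\frac1{4N}\sum_{i\in T}\epsilon_i\gamma_i(f),$$

where $R_T^0$ does not depend on $\epsilon$. Choose $\omega=-R_T^0$ and draw $\epsilon$ uniformly. Let $T'\subseteq T$ index the inputs that appear in the sample. Given the sample, the signs outside $T'$ are uniform. Hence

$$4N\mathcal M_N\ge\Gamma(T)-\mathbb E\,\Gamma(T').$$

Start from $[k]$ and repeat the random step $T\mapsto T'$ a total of $m=\lceil\log_2(2N)\rceil$ times. Each element survives a step with probability at most $1/2$. The final set is therefore empty with probability at least $1/2$. Summing the inequalities gives $4Nm\,\mathcal M_N\ge\Gamma([k])/2$. Take the supremum over boxes.

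*Binary zero-one loss.* Write the logits of $a_i^\pm$ as $(b_i^\pm,-b_i^\pm)$. Then

$$\gamma_i(f)=\tfrac12(\tanh b_i^+-\tanh b_i^-)\,s_f(x_i),$$

where $s_f\in\{\pm1\}$ encodes the predicted class. The functions $(g^\epsilon-g^{-\epsilon})/2$ realise another box, with anchor logits $0$ and with $b_i^\pm$ replaced by $\pm(b_i^+-b_i^-)/2$.

Among intervals of a given length, the increment of $\tanh$ is largest on the centred one. By (6), this replacement does not decrease $\Gamma([k])$. For the new box, $R_T^0\equiv1/2$, so the penalty is constant and may be omitted. ∎

### 4.2 Discussion and implications

▷ *Beyond removing label noise.* The Bayes-distilled risk (4) still has standard deviation of order $N^{-1/2}$, unless the expected loss is constant across inputs. Theorem 7 can give a faster rate. Since $|\gamma_i(f)|\le H(a_i^+,a_i^-)$, the sub-Gaussian maximal inequality gives

$$\mathfrak R_N\le\sqrt{2\,\mathfrak D_N(\mathcal G)\log|\mathcal F|/N}.\tag{13}$$

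Thus the usual rate is multiplied by $\sqrt{\mathfrak D_N(\mathcal G)}$, even for a misspecified student.

▷ *One assistant serves all students.* The assistant depends on neither $\mathcal F$, $\ell$ nor $\omega$. The same assistant attains the bound for each choice of them.

▷ *The role of the penalty.* The upper bound always covers $\omega=0$. Outside the binary zero-one case, the lower bound uses a penalty to make the students tie on average. We do not characterise the unpenalised excess risk there.

## 5 Illustrative examples

We now compute the rate in several cases. Under Assumption A, any box yields functions $(g^\epsilon-g^{-\epsilon})/2\in\mathcal G$ with values $\epsilon_iv_i$ at $x_i$. Here $v_i$ is half the difference between the logits of $a_i^+$ and $a_i^-$. When $B=1$, all probabilities are at most $e^2/L$, so (2) gives

$$H^2(a_i^+,a_i^-)\le15\,\|v_i\|_2^2/L.\tag{14}$$

### 5.1 How large can the gain be?

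Let $\mathcal X$ lie in the Euclidean unit ball. Let $g_y(x)=w_y^\top x$, with $\|w_y\|_2\le1$ and $\sum_yw_y=0$. Suppose that the weights $w_y^\epsilon$ realise the values $\epsilon_iv_{i,y}$. Then $v_{i,y}=\mathbb E[\epsilon_iw_y^\epsilon]^\top x_i$, and Bessel's inequality gives $\sum_iv_{i,y}^2\le1$ for each $y$. By (13) and (14),

$$\mathfrak D_N\le15/N,\qquad\mathfrak R_N\le\sqrt{30\log|\mathcal F|}/N.$$

A Bayes teacher thus gives excess cross-entropy $\tilde O(1/N)$ in any dimension.

For comparison, let $L\le N$ be even, and suppose that $\mathcal X$ contains $m=\lceil\sqrt{N/L}\rceil$ coordinate vectors. Take $\mu$ uniform on them, and $w_{2j-1}=-w_{2j}\in\{\pm m^{-1/2}\}^m$. Each of the $mL/2$ signs affects its own two outcomes $(x,y)$, and changes the joint law by squared Hellinger distance $\Theta(1/(m^2L))$. Assouad's lemma then gives excess cross-entropy $\Omega(\sqrt{L/N})$ from one-hot labels.

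Dark knowledge can also be fragile. On $\mathcal X=[2N]$, with $L=8N$ and $0<\delta\le1$, consider

$$g_\theta(x)=(\theta_x\mathbf 1_{2N},\,-\theta_x\mathbf 1_{2N},\,\delta\theta,\,-\delta\theta),\qquad\theta\in[-1,1]^{2N}.$$

One probability vector determines $\theta$, so $\mathfrak D_N(\mathcal G)=0$. A teacher with logit error $\delta$ can erase the last two blocks, so $\mathfrak D_N(\mathcal G_\delta)\ge c$. For small $\delta$, Corollary 6 shows that this error raises the minimax risk from zero to a constant.

### 5.2 Does minimising the distilled risk suffice?

The next example adapts the Cantor classes of Daniely and Shalev-Shwartz (2014) to a convex class with polynomially many labels.

**Proposition 8.** *For every $N$, there is a class satisfying Assumption A with $B=1$, $L=12N^3$ and $\mathfrak D_N\le45/N$, together with a choice of $\mu$ and $g^*$, such that on every sample some minimiser of (4) has excess cross-entropy at least $1/5$.*

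*Proof.* Let $\mathcal X=[2N]$, and write $\langle u,v\rangle=u^\top v/L$. Choose vectors $u_T=(s_T,-s_T)\in\{\pm1\}^L$, one for each $T\subseteq\mathcal X$, with $|\langle u_T,u_{T'}\rangle|\le1/N$ whenever $T\ne T'$. Random vectors succeed with positive probability: there are fewer than $2^{4N-1}$ pairs, and each fails with probability at most $2e^{-3N}$.

Let $g_T(x)=\mathbf 1[x\in T]\,u_T$, and let $\mathcal G$ be the convex hull of the functions $\pm g_T$. Take $\mu$ uniform and $g^*=0$. If $T$ is the set of unseen inputs, then $g_T$ minimises (4). Its excess cross-entropy is at least $\frac12\log\cosh1>\frac15$.

Now fix a box of size at most $N$, with vectors $v_i$ as in (14). Write $v_i=\sum_Tw_{iT}u_T$, where $\sum_T|w_{iT}|\le1$. Then

$$|\langle v_i,u_T\rangle-w_{iT}|\le1/N,\qquad\sum_Tw_{iT}^2\le\langle v_i,v_i\rangle+1/N.$$

Put $Q=\sum_i\langle v_i,v_i\rangle$. For every $\epsilon$, the linear functional $g\mapsto\sum_i\epsilon_i\langle v_i,g(x_i)\rangle$ takes the value $Q$ on some member of $\mathcal G$. Its maximum is attained at some $\pm g_T$. Therefore

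$$Q\le1+\mathbb E_\epsilon\max_T\Big|\sum_{i:\,x_i\in T}\epsilon_iw_{iT}\Big|\le1+\Big(\sum_{i,T}w_{iT}^2\Big)^{1/2}\le1+\sqrt{Q+1}.$$

Hence $Q\le3$, and (14) completes the proof. ∎

By Theorem 5, bagging these same minimisers gives excess cross-entropy $O(\log^8N/N)$.

### 5.3 Do boxes suffice for every class?

They do not. The following example uses the no-signalling correlations of Popescu and Rohrlich (1994).

**Proposition 9.** *For every $N$, there is a finite, non-convex class of centred logits with $L=2$ and $B=1$ such that $\mathfrak D_N\le3/N$ and $\mathcal E_N\ge c$.*

*Proof.* Let $\mathcal X=[2N]$. Index the class by bits $b_i$ and $c_{ij}$, for $i\ne j$, satisfying $c_{ij}\oplus c_{ji}=b_ib_j$. At input $i$, give the first label probability

$$\frac14+\frac{b_i}2+\frac1{8N}\sum_{j\ne i}2^{-j}c_{ij}.$$

This number determines $b_i$ and all the $c_{ij}$.

Suppose a box varied both $b_i$ and $b_j$. Within it, $c_{ij}$ would be a function of $b_i$, and $c_{ji}$ a function of $b_j$. Summing the constraint modulo 2 over the four choices would give $0=1$. So at most one pair in a box varies its bit $b_i$. That pair has $H^2\le2$, and every other pair has $H^2\le1/(4N)$. Thus $\mathfrak D_N\le3/N$.

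For the lower bound, take $\mu$ uniform and draw the $b_i$ uniformly. Draw each pair $(c_{ij},c_{ji})$ independently and uniformly subject to its constraint. If $j$ is unseen, the observed bits $c_{ij}$ are uniform whatever $b_j$ is. So $b_j$ remains uniform given the sample. At least half the inputs are unseen. At each of them, the first label's probability is equally likely to be at most $3/8$ or at least $3/4$, which forces constant error. ∎

## 6 Conclusion

For convex, symmetric and bounded logit classes, boxes determine what a student can learn from a Bayes teacher, up to factors polynomial in the logit bound and in $\log(NL)$. Bagging arbitrary minimisers of the distilled risk attains the resulting rate. With a known input distribution, the same bagged model supports near-optimal penalised selection from any finite student class under a bounded loss. It remains open whether boxes characterise convex classes without symmetry, what replaces them for a fixed input distribution, and which of the logarithmic factors are necessary.

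## References

- A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.
- I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *NeurIPS*, 2023.
- B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 2023.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.
- C. Buciluǎ, R. Caruana, and A. Niculescu-Mizil. Model compression. *KDD*, 2006.
- A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.
- T. Dao, G. M. Kamath, V. Syrgkanis, and L. Mackey. Knowledge distillation as semiparametric inference. *ICLR*, 2021.
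- A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 2020.
- T. Furlanello, Z. C. Lipton, M. Tschannen, L. Itti, and A. Anandkumar. Born-again neural networks. *ICML*, 2018.
- G. Hinton, O. Vinyals, and J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531, 2015.
- K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.
- D. Lopez-Paz, L. Bottou, B. Schölkopf, and V. Vapnik. Unifying distillation and privileged information. *ICLR*, 2016.
- S. Mendelson and G. Schechtman. The shattering dimension of sets of linear functionals. *Annals of Probability*, 2004.
- A. K. Menon, A. S. Rawat, S. J. Reddi, S. Kim, and S. Kumar. Why distillation helps: a statistical perspective. arXiv:2005.10419, 2020.
- S. I. Mirzadeh, M. Farajtabar, A. Li, N. Levine, A. Matsukawa, and H. Ghasemzadeh. Improved knowledge distillation via teacher assistant. *AAAI*, 2020.
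- I. Morad, N. Shlezinger, and Y. C. Eldar. SGD-based knowledge distillation with Bayesian teachers: theory and guidelines. arXiv:2601.01484, 2026.
- B. K. Natarajan. On learning sets and functions. *Machine Learning*, 1989.
- C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- M. Phuong and C. Lampert. Towards understanding knowledge distillation. *ICML*, 2019.
- G. Pisier. Sur les espaces de Banach K-convexes. *Séminaire d'analyse fonctionnelle*, École Polytechnique, 1980.
- S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 1994.
- H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. *ICML*, 2020.
- J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 1994.
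- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
- A. Xie, L. Schmidt, and J. Duchi. Two mathematical models of knowledge distillation. *AISTATS*, 2026. arXiv:2611.17230.
- Q. Zhao and B. Zhu. Towards the fundamental limits of knowledge transfer over finite domains. *ICLR*, 2024.
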